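\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\one}{{\bf 1}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\M}{{\rm M}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Chaos and condensation of quantum PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations have suggested that the time-averaged quantum PageRank is more stable in the damping factor $\alpha$ than the classical PageRank. We prove the opposite for large random webs in which a small fraction of the links are reciprocated. The degrees may follow power laws. At every $\alpha$, an arbitrarily small change of $\alpha$ can move an amount of rank that stays bounded below as the number $N$ of pages grows. When the out-degrees are broadly distributed with a large mean, there is a phase transition at $\alpha=2-\sqrt2$. Below it, the quantum PageRank is close to an affine function of the weighted in-degree. Above it, most of the rank condenses on $o(N)$ pages, and any given probability vector approximates the ranking only for a set of damping factors of measure $O(N^{-c})$.
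\end{abstract}

\noindent Key words: Quantum walk, PageRank, rank-one perturbation, random graph.

\section{Introduction}

Szegedy \cite{Sz} associated a unitary walk with every finite Markov chain. Paparo and Martin-Delgado \cite{PM} applied this construction to the Google matrix and ranked the pages by the time-averaged position of the walker.

The Google matrix contains a free parameter, the damping factor $\alpha$, which is usually set to $0.85$. A principal argument for the quantum ranking is that it depends less on this choice than the classical one. This was observed numerically on scale-free networks in \cite{PMCM}, and again in \cite{OM}. Further numerical comparisons appear in \cite{Lo}.

The closest rigorous work is that of Honda \cite{Ho}. For a fixed network and a fixed time, he expanded the quantum PageRank in a small perturbation of the Google matrix. His bounds depend on the size of the network, the time and the spectral gaps. He also noted that eigenvalue splitting may destroy the analyticity of the time average. Perturbations of other Szegedy walks were studied in \cite{Ch,GM}. These results leave open whether the ranking of a typical large web is stable, with instabilities confined to a few exceptional parameters.

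We show that it is not. In our model, a sparse random graph of two-way links is added to an almost arbitrary system of one-way links. Nothing in the web is tuned to $\alpha$. Nevertheless, instabilities occur in every interval of damping factors (Theorem \ref{thm:nowhere}). For broad out-degree distributions and $\alpha>2-\sqrt2$, nearly every pair of damping factors gives very different rankings (Theorem \ref{thm:chaos}). We call this chaos, by analogy with temperature chaos in spin glasses.

The mechanism is as follows. Teleportation acts as a rank-one perturbation of a matrix that sees only the two-way links, and $(1-\alpha)/\alpha$ is its coupling constant. The walker leaves the common clusters of two-way links and accumulates on rare resonant ones. Each rare cluster is resonant for very few values of $\alpha$.

Several ideas come from spectral theory. We use a theorem of del Rio, Makarov and Simon \cite{DMS}; see also Gordon \cite{Go}. Lemma \ref{lem:select} is a finite, spatial counterpart of the Aronszajn--Donoghue theorem on mutually singular spectral measures, and uses spectral averaging; see \cite{SW} for both. Lemma \ref{lem:escape} is a RAGE-type estimate in the spirit of Last \cite{La}. Resonances mediated by a rank-one term on the complete graph were analyzed by Aizenman, Shamis and Warzel \cite{ASW}. Their random potential has a density, whereas our only randomness is a graph with integer degrees. We therefore need an arithmetic construction (Lemma \ref{lem:dense}).

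Sections 2 and 3 contain the notation and the model. Section 4 states the results, Section 5 proves them, and Section 6 describes what remains open.

\section{Terms and notations}

The Euclidean and operator norms are written $\|\cdot\|$, and the Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$. The all-ones vector is $\one$, and $u=N^{-1/2}\one\in{\bf C}^N$. For a set $V$ of pages, $P_V$ is the coordinate projection onto $V$. The spectral measure of a self-adjoint operator $X$ at a vector $v$ is $\sigma_{X,v}$. The Lebesgue measure of $S\subset{\bf R}$ is $|S|$. For probability measures, $\TV(\nu,\nu')=\sup_V|\nu(V)-\nu'(V)|$.

We write $\M_t[z_m]=t^{-1}\sum_{m=0}^{t-1}z_m$, and $\M_\infty$ for the limit as $t\to\infty$. All sequences that we average are almost periodic, so this limit exists. We often use
\begin{equation}\label{eq:mean}
|\M_t[\e^{2\ii m\theta}]|\le\min\{1,(t|\sin\theta|)^{-1}\}.
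\end{equation}
An event holds \emph{with high probability} if its probability tends to $1$ as $N\to\infty$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the parameters of the model, on a tolerance $\varepsilon$, and on a compact interval containing $\alpha$. They never depend on $N$, $t$ or the realization of the web. Throughout, $\rho=1/\sqrt2$.

\section{Background}

\subsection{Google matrix and PageRank}

A \emph{web} is a directed graph on $N$ pages, without loops or repeated links, in which each page $i$ has out-degree $d_i\ge1$. Its largest in-degree is $\Delta$. Put $W_{ij}=1/d_i$ if $i$ links to $j$, and $W_{ij}=0$ otherwise. The Google matrix is
\[
G=\alpha W+(1-\alpha)uu^{\rm T},\qquad 0<\alpha<1.
\]
Its stationary distribution $\pi_\alpha$ is the classical PageRank. Subtracting the stationarity equations for two damping factors gives the well-known bound
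\begin{equation}\label{eq:classical}
\TV(\pi_\alpha,\pi_{\alpha'})\le\frac{|\alpha-\alpha'|}{1-\alpha},
\end{equation}
valid for every web.

\subsection{Quantum PageRank}

Define the isometry $A\ket j=\sum_k\sqrt{G_{jk}}\ket{j,k}$ from ${\bf C}^N$ to ${\bf C}^N\otimes{\bf C}^N$, and let $S_w$ exchange the two factors. Set
\[
U=S_w(2AA^*-1),\qquad T=A^*S_wA=\bigl[\sqrt{G_{ij}G_{ji}}\,\bigr],\qquad \Theta=\arccos T.
\]
Following \cite{PM,PMCM}, the instantaneous and the averaged quantum PageRank are
\[
I_q(i,m)=\sum_j\bigl|\bra{j,i}U^{2m}Au\bigr|^2,\qquad Q_{\alpha,t}(i)=\M_t[I_q(i,m)],
\]
where $t\in{\bf N}\cup\{\infty\}$. Both are probability vectors. Formula (3.1) of \cite{Ho} places the sum over $j$ inside the modulus; we keep the original definition.

\subsection{Formulation and settings}

The perturbation is a change of $\alpha$ with the web held fixed. It is linear in $G$ and preserves all links, so it is of the type considered in \cite{Ho}.

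\begin{definition}\label{def:web}
Fix $b,\delta\in(0,1)$ and a distribution $p$ on $\{1,2,\dots\}$ with finite mean and full support. A \emph{random web} is generated as follows.
\begin{enumerate}
\item Each pair of pages is linked in both directions, independently with probability $b/N$.
\item Independently, the pages receive i.i.d.\ marks $\xi_i$ with distribution $p$.
\item Each page $i$ sends $\xi_i$ further links, none of which is reciprocated. Their targets are chosen by any rule that, with high probability, succeeds and gives $\Delta\le N^{1-\delta}$.
\end{enumerate}
\end{definition}

For example, each target may be drawn uniformly from the pages not yet adjacent to $i$, which gives $\Delta=O(\log N)$. Drawing page $j$ with weight $j^{-r}$, $0<r<1$, gives power-law in-degrees instead. The out-degrees follow a power law if $p$ does. The fraction of reciprocated links tends to $b/(b+{\bf E}\xi)$ and may be arbitrarily small.

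For any web, we put
\[
R=\bigl[\sqrt{W_{ij}W_{ji}}\,\bigr],\qquad g=\frac{1-\alpha}{\alpha},\qquad H_g=R+guu^{\rm T},\qquad K=\frac T\alpha.
\]
The connected components of the graph of two-way links, including single pages, are called \emph{clusters}. The matrix $R$ has one diagonal block $R_{\mathcal C}$ for each cluster $\mathcal C$. The eigenvalues of this block are called the eigenvalues of the cluster.

\section{Main results}

The first theorem holds for all parameters of the model.

\begin{theorem}\label{thm:nowhere}
There is a function $w:(0,1)\to(0,1]$, depending only on $b$ and $p$, with the following properties. First, $w(\alpha)=1$ whenever
\begin{equation}\label{eq:range}
\frac{\alpha}{1-\alpha}>\sqrt2\,\frac{1+2b}{1-b}.
\end{equation}
Second, let $J\subset(0,1)$ be an open interval, $\alpha_*\in J$ and $\varepsilon>0$. Let $t_N\to\infty$, where $t_N=\infty$ is allowed. Then, with high probability,
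\[
\inf_\nu\ \sup_{\alpha\in J}\TV(Q_{\alpha,t_N},\nu)\ge\frac{w(\alpha_*)}2-\varepsilon,
\]
where $\nu$ ranges over all probability vectors on the pages.
\end{theorem}

Taking $\nu=Q_{\alpha_*,t_N}$ shows that, in contrast to \eqref{eq:classical}, no modulus of continuity uniform in $N$ exists at any damping factor. Condition \eqref{eq:range} holds at $\alpha=0.85$ for every $b\le1/2$ and every $p$.

The second theorem concerns typical changes of $\alpha$. Let $Y$ be a positive random variable with finite mean and a continuous, positive density on $(0,\infty)$. For an integer $a$, let $p$ be the distribution of $\lceil aY\rceil$. This includes geometric, log-normal and power-law distributions. Define $\alpha_c=2-\sqrt2$ and
\[
q_\alpha(i)=\frac1N\Bigl(1+\frac{\sum_jW_{ji}-1}{2(2-\alpha)}\Bigr),\qquad
\beta(\alpha)=\frac{1-\alpha}{2\alpha(2-\alpha)}.
\]

\begin{theorem}\label{thm:chaos}
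Fix $b$, $\delta$, $Y$, $\varepsilon>0$ and a compact interval $I\subset(0,1)\setminus\{\alpha_c\}$. For every sufficiently large $a$, there are $C,c>0$ such that the following holds with high probability, simultaneously for all $t\in{\bf N}\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] If $I\subset(0,\alpha_c)$, then $\TV(Q_{\alpha,t},q_\alpha)\le\varepsilon+C/t$ for all $\alpha\in I$.
\item[(ii)] (Chaos.) If $I\subset(\alpha_c,1)$, then every probability vector $\nu$ satisfies
\begin{equation}\label{eq:chaos}
\bigl|\{\alpha\in I:\ \TV(Q_{\alpha,t},\nu)\le\tfrac12-\varepsilon\}\bigr|\le C\min\{t,N\}^{-c}.
\end{equation}
\item[(iii)] (Condensation.) If $I\subset(\alpha_c,1)$, there is a set $Z$ of $o(N)$ pages such that
\[
\sum_{i\notin Z}\Bigl|Q_{\alpha,t}(i)-\frac{\beta(\alpha)}N\Bigr|\le\varepsilon
\qquad\text{for all }\alpha\in I,\ t\ge N.
\]
If also $\Delta\le N^c$, then for $t\ge N$ the constant $\frac12$ in \eqref{eq:chaos} can be replaced by $1-\beta(\alpha)$.
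\end{enumerate}
\end{theorem}

\begin{remark}
The vector $\nu$ may depend on the web. Taking $\nu=Q_{\alpha',t}$ shows that nearly all pairs $(\alpha,\alpha')$ give distant rankings. For $t\ge N$, every $\alpha'\in I$ has such a partner within distance $O(N^{-c})$. At $\alpha=0.85$ we have $1-\beta(\alpha)>0.92$. Thus, with uniformly chosen targets and large $a$, a polynomially small change of $\alpha$ moves more than $92\%$ of the rank. The constant $1-\beta(\alpha)$ is optimal, as (iii) shows on taking $\nu$ uniform.
\end{remark}

Part (i) rests on a deterministic estimate. In a web without two-way links, it applies at every damping factor.

\begin{proposition}\label{prop:indegree}
Let $I\subset(0,1)$ be a compact interval and $\kappa>0$. For every web and every $\alpha\in I$ with $1-\alpha-\alpha\|R\|\ge\kappa$,
\[
\TV(Q_{\alpha,t},q_\alpha)\le C\bigl(\|Ru\|+\sqrt{\Delta/N}+1/t\bigr),
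\]
where $C$ depends only on $I$ and $\kappa$.
\end{proposition}

\section{Proofs of the main results}

We first reduce the walk to $H_g$ and describe the clusters. Subsections 5.3 and 5.4 locate the walker, which proves Theorem \ref{thm:nowhere} in Subsection 5.5. The last two subsections prove Theorem \ref{thm:chaos}.

\subsection{Reduction to a rank-one perturbation}

\begin{lemma}\label{lem:rankone}
For every web, $\|T-\alpha H_g\|\le\sqrt{\Delta/N}$.
\end{lemma}

\begin{proof}
Apply the identity $(x+z)(y+z)=(\sqrt{xy}+z)^2+z(\sqrt x-\sqrt y)^2$ with $x=\alpha W_{ij}$, $y=\alpha W_{ji}$ and $z=(1-\alpha)/N$. It gives
\[
0\le(T-\alpha H_g)_{ij}\le\sqrt{\alpha(1-\alpha)/N}\,\bigl(\sqrt{W_{ij}}+\sqrt{W_{ji}}\bigr).
\]
By the Cauchy--Schwarz inequality in each row, the matrix $[\sqrt{W_{ij}}]$ has norm at most $\sqrt\Delta$.
\end{proof}

For a real vector $v$, define
\[
y_n(v)=\frac{\sin n\Theta}{\sin\Theta}\,v,\qquad x_m(v)=\cos\bigl((2m-1)\Theta\bigr)v.
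\]
Both operators are polynomials in $T$. The relations $UA=S_wA$ and $US_wA=2S_wAT-A$ give, by induction,
\begin{equation}\label{eq:state}
U^nAv=S_wAy_n(v)-Ay_{n-1}(v).
\end{equation}
Call $\sum_j|\Psi(j,i)|^2$ the \emph{weight} that a vector $\Psi$ gives to page $i$. The weights of $\Psi$ and $\Psi'$ differ in $\ell^1$ by at most $\|\Psi-\Psi'\|(\|\Psi\|+\|\Psi'\|)$. For real $y,y'$, the weight of $S_wAy-Ay'$ at $i$ is
\begin{equation}\label{eq:weight}
y(i)^2-2y(i)(Ty')(i)+\sum_jy'(j)^2G_{ji}.
\end{equation}
Next, \eqref{eq:state} gives $(S_wA)^*U^{2m}Au=x_m(u)$. The vector $S_wA\ket i$ has norm one and second factor $\ket i$. Hence $I_q(i,m)\ge x_m(u)(i)^2$, and
\begin{equation}\label{eq:lower}
Q_{\alpha,t}(V)\ge\M_t\bigl[\|P_Vx_m(u)\|^2\bigr]\qquad\text{for every set }V.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:indegree}]
We may assume that $\eta=\|Ru\|+\sqrt{\Delta/N}$ is small. By Lemma \ref{lem:rankone}, $\|(T-1+\alpha)u\|\le\eta$. By the same lemma and interlacing, all eigenvalues of $T$ but the largest are at most $1-\alpha-\kappa/2$. So the largest one is $\cos\theta=1-\alpha+O(\eta)$, and it has a unit eigenvector $\phi$ with $\|\phi-u\|\le C\eta$.

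Replacing $u$ by $\phi$ changes the weights by $O(\eta)$ in $\ell^1$ at all times. By \eqref{eq:state} and \eqref{eq:weight}, the weight of $U^{2m}A\phi$ at $i$ is
\[
\phi(i)^2+\frac{\sin^2((2m-1)\theta)}{\sin^2\theta}\Bigl(\sum_j\phi(j)^2G_{ji}-\phi(i)^2\Bigr).
\]
By \eqref{eq:mean}, the mean of the fraction is $1/(2\alpha(2-\alpha))+O(\eta+1/t)$. Replacing $\phi(j)^2$ by $1/N$ now gives $q_\alpha$.
\end{proof}

\subsection{Clusters of the random web}

The \emph{type} of a cluster is its isomorphism class as a graph with marks $\xi_i$. It determines $R_{\mathcal C}$, because $d_i=\xi_i+\deg i$, where $\deg$ is the degree in the cluster. The \emph{level} $\ell(\mathcal C)$ is the total number of binary digits of the marks, so $\#\mathcal C\le\ell(\mathcal C)$. Let $Z_k$ be the union of the clusters of level at least $k$.

Let $\mathcal T$ be a Galton--Watson tree with Poisson$(b)$ offspring and i.i.d.\ marks with distribution $p$. It is almost surely finite, and ${\bf E}\,\#\mathcal T=1/(1-b)$. Define the atomic probability measures
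\[
\mu_N=\sigma_{R,u},\qquad \mu={\bf E}\Bigl[\frac1{\#\mathcal T}\,\sigma_{R_{\mathcal T},\one}\Bigr].
\]
Note that $\mu_N$ is given by the same expectation, with $\mathcal T$ replaced by the cluster of a uniformly chosen page of the given web.

\begin{lemma}\label{lem:good}
There are $L\ge1$ and $\gamma\in(0,1]$ such that, with high probability, the following holds for all $k\ge1$.
\begin{enumerate}
\item[(a)] $\|R\|\le\rho$, and the clusters of level less than $k$ have at most $\e^{5k}$ distinct eigenvalues in total.
\item[(b)] $\#Z_k\le LN\e^{-\gamma k}$.
\item[(c)] $\TV(\mu_N,\mu)\le N^{-\gamma}$.
\end{enumerate}
\end{lemma}

A web with these properties and with $\Delta\le N^{1-\delta}$ is called \emph{good}. From Subsection 5.3 on, we use no other information about the web, except in the final estimate of $\#Z$.

\begin{proof}
We use two standard facts on subcritical random graphs \cite{JLR}. With high probability, each cluster contains at most one cycle. Also, the size of the cluster of a given page has an exponential tail, uniformly in $N$, and so does $\#\mathcal T$.

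(a) Orient the edges of a cluster so that at most one leaves each vertex. For an edge from $v$ to $v'$, use $2|x_vx_{v'}|\le\rho(2x_v^2+x_{v'}^2)$. After summing, the coefficient of $x_v^2$ is at most $\rho(1+\deg v)\le\rho d_v$. With $y_v=\sqrt{d_v}\,x_v$, this says $|\langle y,Ry\rangle|\le\rho\|y\|^2$.

A type of level $j$ is specified by its list of marks, a plane spanning tree, and at most one more edge. There are at most $4^j$ choices for each. The number of eigenvalues is thus at most $\sum_{j<k}j\,64^j\le\e^{5k}$. The same bound holds for the number of types.

(c) Conditioning on the size of the cluster gives $\gamma$ and $L$ such that ${\bf E}\,\e^{2\gamma\ell}\le L-1$, both for the cluster of a given page and for $\mathcal T$. Fix a tree type with $n\le\log N$ vertices. Let $X$ count the clusters of this type, and let $\varpi$ be the probability that $\mathcal T$ has it. Direct counting gives
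\[
{\bf E}[nX/N]=\varpi\bigl(1+O(n^2/N)\bigr),\qquad {\bf E}[X(X-1)]\le({\bf E}X)^2(1-b/N)^{-n^2}.
\]
Therefore ${\bf E}|nX/N-\varpi|\le CN^{-1/2}\log N$. Sum this over the $O(N^{1/4})$ tree types of level less than $\frac1{20}\log N$. The remaining types of $\mathcal T$ have total probability $O(N^{-\gamma/10})$. So the empirical distribution of types is at expected distance $O(N^{-c})$ from that of $\mathcal T$. Markov's inequality gives (c), after decreasing $\gamma$.

(b) By Markov's inequality, (b) fails for a given $k$ with probability at most $\e^{-\gamma k}$. For fixed $k$, this probability tends to zero, since $\#Z_k/N$ converges in probability to ${\bf P}(\ell(\mathcal T)\ge k)<L\e^{-\gamma k}$. Sum over $k$ and use dominated convergence.
\end{proof}

On $L^2(\mu)$, let $\hat H_g=x+g\langle1,\cdot\rangle1$, where $x$ denotes multiplication by the variable. Define
\[
\mu^g=\sigma_{\hat H_g,1},\qquad w(\alpha)=\mu^g\bigl((-\rho,\rho)\bigr).
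\]

\begin{lemma}\label{lem:limit}
The support of $\mu$ is $[-\rho,\rho]$. The function $w$ is positive and lower semicontinuous, and equals $1$ under \eqref{eq:range}.
\end{lemma}

\begin{proof}
Consider a tree with $n$ vertices, root $o$ and all marks equal to $1$. Write $v^-$ for the parent of $v$, and $y_v=\sqrt{d_v}\,x_v$. Then
\[
\langle y,(\rho-R)y\rangle=\rho\Bigl(x_o^2+\sum_{v\ne o}(\sqrt2x_v-x_{v^-})^2\Bigr).
\]
Since $x_v^2\le(\sqrt2x_v-x_{v^-})^2+x_{v^-}^2$, the large bracket bounds every $x_v^2$. As $\sum_vd_v=3n-2$, we obtain
\[
\|y\|_1^2\le\sqrt2\,n(3n-2)\,\langle y,(\rho-R)y\rangle.
\]
Larger marks decrease the entries of $R$. Passing to $|y|$ shows that the inequality holds for all marks, and also with $\rho+R$ in place of $\rho-R$. Hence $\mu$ is carried by $(-\rho,\rho)$, and
\[
\Lambda:=\int\frac{d\mu(x)}{\rho-x}\le\sqrt2\,{\bf E}[3\#\mathcal T-2]=\sqrt2\,\frac{1+2b}{1-b}.
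\]
Under \eqref{eq:range} we have $g\Lambda<1$. The Cauchy--Schwarz inequality gives $\rho-\hat H_g\ge(1-g\Lambda)(\rho-x)$, and clearly $\rho+\hat H_g\ge\rho+x$. Both right-hand sides are positive and injective, so $w(\alpha)=1$.

A star with $n\ge2$ leaves of mark $1$ and a center of mark $j$ has the eigenvalues $\pm\rho\sqrt{n/(n+j)}$. Their eigenvectors are not orthogonal to $\one$, and these numbers are dense in $[-\rho,\rho]$. This identifies the support of $\mu$. By Weyl's theorem, $[-\rho,\rho]$ lies in the spectrum of $\hat H_g$. Since $1$ is cyclic for $\hat H_g$, it follows that $w>0$. Lower semicontinuity follows from the weak continuity of $g\mapsto\mu^g$.
\end{proof}

\subsection{Resonant clusters}

For a Borel set $S\subset{\bf R}$ and $\eta>0$, define
\[
f_{S,\eta}(\lambda)=\frac1\pi\int_S\im\frac1{\lambda-x-\ii\eta}\,dx\in[0,1].
\]

\begin{lemma}\label{lem:poisson}
Let $f=f_{S,\eta}$, let $X,X'$ be Hermitian matrices, and let $P$ be an orthogonal projection commuting with $X$. Then
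\[
\|P(f(X)-f(X'))\|\le\frac{\|P(X-X')\|}\eta,\qquad
\|f(X)-f(X')\|_{\rm HS}\le\frac{\|X-X'\|_{\rm HS}}\eta.
\]
\end{lemma}

\begin{proof}
By the resolvent identity, $P(f(X)-f(X'))$ is a difference of two terms
\[
\frac1{2\pi\ii}\int_S(X-z)^{-1}P(X'-X)(X'-z)^{-1}dx,\qquad z=x\pm\ii\eta.
\]
Pair each term with two unit vectors, and use the Cauchy--Schwarz inequality and $\int_{\bf R}\|(X-z)^{-1}v\|^2dx=\pi\|v\|^2/\eta$. This proves the first bound. Its scalar case shows that $f$ is $\eta^{-1}$-Lipschitz. The second bound follows by computing matrix elements between eigenbases of $X$ and $X'$.
\end{proof}

The next lemma shows that, among the clusters of high level, the walker occupies only a special collection, and that this collection changes rapidly with $\alpha$. It holds at all times.

\begin{lemma}\label{lem:select}
Let $I\subset(0,1)$ be a compact interval. For every good web, there are sets of pages $V_\alpha$ and numbers $\mathcal E_k(\alpha)\ge0$ such that, for all $k\ge1$:
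\begin{enumerate}
\item[(a)] every $i\in Z_k$ satisfies $|\{\alpha\in I:i\in V_\alpha\}|\le C\e^{-ck}$;
\item[(b)] $\|P_{Z_k\setminus V_\alpha}h(T)u\|^2\le\mathcal E_k(\alpha)$ for every function $h$ with $|h|\le1$, and $\int_I\mathcal E_k(\alpha)\,d\alpha\le C\e^{-ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\im z>0$, put $F(z)=\langle u,(R-z)^{-1}u\rangle$ and $F_g(z)=\langle u,(H_g-z)^{-1}u\rangle$. The resolvent identity gives $F_g=1/(g+1/F)$. Hence
\begin{equation}\label{eq:krein}
\im F_g=\frac{\im F}{|1+gF|^2},\qquad\int_{\bf R}\im F_g(z)\,dg=\pi.
\end{equation}
On $I$, the measures $d\alpha$ and $dg$ are comparable.

Fix a level $k$ that occurs in the web. Lemma \ref{lem:good}(b) then implies $N^{-1}\le L\e^{-\gamma k}$. Set
\[
j=\lceil\gamma\delta k/48\rceil,\qquad\eta=\e^{-12j},\qquad\vartheta=\e^{-\gamma j/4},
\]
\[
S_g=\{x\in{\bf R}:|1+gF(x+\ii\eta)|\le\vartheta\},\qquad f_g=f_{S_g,\eta}.
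\]
A cluster of level $k$ is included in $V_\alpha$ if it has an eigenvalue $\lambda$ with $f_g(\lambda)>1/2$.

For fixed $x$, the condition $x\in S_g$ forces $|g^{-1}+F(x+\ii\eta)|\le C\vartheta$. This holds on a set of $\alpha\in I$ of measure at most $C\vartheta$. By Fubini's theorem, $\int_If_g(\lambda)\,d\alpha\le C\vartheta$ for every $\lambda$. A cluster of level $k$ has at most $k$ eigenvalues, so it lies in $V_\alpha$ on a set of measure at most $Ck\vartheta$. This proves (a).

For (b), consider
\[
D(\alpha)=\langle u,(1-f_g(H_g))u\rangle=\frac1\pi\int_{{\bf R}\setminus S_g}\im F_g(x+\ii\eta)\,dx.
\]
Let $B$ be the set of points within $\sqrt\eta$ of an eigenvalue of a cluster of level less than $j$. By Lemma \ref{lem:good} and the tail bound for the Poisson kernel,
\[
|B|\le2\e^{-j},\qquad
\frac1\pi\int_{{\bf R}\setminus B}\im F(x+\ii\eta)\,dx\le\sqrt\eta+\frac{\#Z_j}N\le C\e^{-\gamma j}.
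\]
We use the second identity of \eqref{eq:krein} on $B$, and the first outside $B\cup S_g$. This gives
\[
\int_ID(\alpha)\,d\alpha\le C\e^{-j}+C\vartheta^{-2}\e^{-\gamma j}\le C\e^{-\gamma j/2}.
\]

Let $P$ project onto the clusters of level $k$ outside $V_\alpha$. It commutes with $R$, and $1-f_g(R)\ge1/2$ on its range. Also, $h(T)$ commutes with $f_g(K)$. Lemmas \ref{lem:rankone} and \ref{lem:poisson} yield
\begin{align*}
\|Ph(T)u\|&\le2\|P(1-f_g(R))h(T)u\|\\
&\le2\|(1-f_g(K))u\|+2\eta^{-1}\|P(R-K)\|\\
&\le2\sqrt{D(\alpha)}+C\eta^{-1}\bigl(N^{-\delta/2}+\|Pu\|\bigr).
\end{align*}
Both $N^{-\delta/2}$ and $\|Pu\|$ are at most $C\e^{-\gamma\delta k/2}$. So the last term is at most $C\e^{-\gamma\delta k/4}$. We define $\mathcal E_k$ as the sum of the squares of these bounds over all occurring levels that are at least $k$.
\end{proof}

\subsection{Escape from the clusters of low level}

\begin{lemma}\label{lem:escape}
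Consider a good web with $N$ large, and $\alpha$ in a compact interval $I\subset(0,1)$. Let $\|v\|\le1$, and put $\omega(\eta)=\sup_x\sigma_{K,v}([x-\eta,x+\eta])$. For every function $h$ with $|h|\le1$, and all $k$, $t$ and $\eta>0$,
\[
\M_t\bigl[\|(1-P_{Z_k})\e^{\pm2\ii m\Theta}h(T)v\|^2\bigr]
\le C\Bigl(\e^{5k}\omega(\eta)+\frac{N^{-\delta}+\omega(1/t)^{1/2}}{\eta^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Multiplication by $h(T)$ does not increase $\omega$, so we may take $h=1$. Write $v_m=\e^{\pm2\ii m\Theta}v$ and $\sigma=\sigma_{K,v}$. Splitting the line into intervals of length $\eta$ gives
\begin{equation}\label{eq:tail}
\int\min\{1,\eta^2/(x-\lambda)^2\}\,d\sigma(x)\le C\omega(\eta)\qquad(\lambda\in{\bf R}).
\end{equation}
Let $S$ be the $\eta$-neighborhood of the eigenvalues of the clusters of level less than $k$, and let $f=f_{S,\eta}$. Then $f\ge1/2$ at these eigenvalues. With $X=f(R)-f(H_g)$, Lemmas \ref{lem:rankone} and \ref{lem:poisson} give $\|X\|_{\rm HS}\le g/\eta$ and
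\[
\tfrac12\|(1-P_{Z_k})v_m\|\le\|f(R)v_m\|\le\|f(K)v\|+C\eta^{-1}N^{-\delta/2}+\|Xv_m\|.
\]
By \eqref{eq:tail} and Lemma \ref{lem:good}(a), $\|f(K)v\|^2\le\int f\,d\sigma\le C\e^{5k}\omega(\eta)$.

For the last term, put $\Omega=\M_t[v_mv_m^*]$. Then
\[
\M_t[\|Xv_m\|^2]=\operatorname{tr}(X^*X\Omega)\le\|X\|_{\rm HS}^2\|\Omega\|_{\rm HS}.
\]
With $\theta(x)=\arccos(\alpha x)$, we have
\[
\|\Omega\|_{\rm HS}^2=\iint\bigl|\M_t[\e^{2\ii m(\theta(x)-\theta(x'))}]\bigr|^2d\sigma(x)\,d\sigma(x').
\]
For large $N$, $T\ge-\rho-N^{-\delta/2}\ge-0.9$. Hence $|\sin(\theta(x)-\theta(x'))|\ge c|x-x'|$ on the spectrum of $K$. Now \eqref{eq:mean} and \eqref{eq:tail} give $\|\Omega\|_{\rm HS}^2\le C\omega(1/t)$. For $t=\infty$, only $x=x'$ contributes, and the bound holds with $\omega(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nowhere}}

We use the following result of \cite{DMS}. \emph{Let $X$ be a bounded self-adjoint operator with a cyclic vector $\varphi$ and no absolutely continuous spectrum, and suppose that its spectrum contains $[x_1,x_2]$. Then, for a dense $G_\delta$ set of $g\in{\bf R}$, the operator $X+g\langle\varphi,\cdot\rangle\varphi$ has purely singular continuous spectrum in $(x_1,x_2)$.}

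Shrink $J$ so that its closure $I$ lies in $(0,1)$, and write $w_*=w(\alpha_*)$. By the quoted result and Lemma \ref{lem:limit}, there is $\alpha_0\in J$, with coupling constant $g_0$, such that $w(\alpha_0)>w_*-\varepsilon$ and $\mu^{g_0}$ has no atoms in $(-\rho,\rho)$. Choose a continuous function $\chi$ with values in $[0,1]$ and compact support in $(-\rho,\rho)\setminus\{0\}$, such that $\int\chi^2d\mu^{g_0}>w_*-\varepsilon$.

We claim that, for each $k$, there is an open interval $J_k\subset J$ containing $\alpha_0$ such that all sufficiently large good webs satisfy
\begin{equation}\label{eq:claim}
\M_{t_N}\bigl[\|P_{Z_k}x_m(u)\|^2\bigr]\ge w_*/2-\varepsilon\qquad(\alpha\in J_k).
\end{equation}
Otherwise, the inequality fails along a sequence of good webs with $N\to\infty$ and $\alpha\to\alpha_0$. The moments of $\sigma_{H_g,u}$ are fixed polynomials in $g$ and the moments of $\mu_N$. By Lemmas \ref{lem:rankone} and \ref{lem:good}(c), $\sigma_{K,u}$ converges weakly to $\mu^{g_0}$ along this sequence.

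Put $v=\chi(K)u$. Then $\sigma_{K,v}$ converges to the atomless measure $\chi^2\mu^{g_0}$, so $\omega(\eta_N)\to0$ whenever $\eta_N\to0$. Lemma \ref{lem:escape}, with $\eta^4=N^{-\delta}+\omega(1/t_N)^{1/2}$, gives
\[
\M_{t_N}\bigl[\|(1-P_{Z_k})x_m(v)\|^2\bigr]\to0.
\]
Since $\langle x_m(u),x_m(v)\rangle\ge\|x_m(v)\|^2$, we have
\begin{align*}
\|P_{Z_k}x_m(u)\|^2&\ge2\langle P_{Z_k}x_m(u),x_m(v)\rangle-\|x_m(v)\|^2\\
&\ge\|x_m(v)\|^2-2\|(1-P_{Z_k})x_m(v)\|.
\end{align*}
On the support of $\chi$, $|\sin2\theta(x)|$ is bounded below. By \eqref{eq:mean}, the mean of $\|x_m(v)\|^2$ therefore tends to $\frac12\int\chi^2d\mu^{g_0}$. This contradiction proves \eqref{eq:claim}.

Let $n=\lceil1/\varepsilon\rceil$. Choose $k_1<\dots<k_{n+1}$ successively so that $2C\e^{-ck_{j+1}}\le\varepsilon|J_{k_j}|$, with the constants of Lemma \ref{lem:select}. These integers do not depend on $N$. Take a large good web and any $\nu$. Some consecutive pair $k=k_j$, $k'=k_{j+1}$ satisfies $\nu(Z_k\setminus Z_{k'})\le\varepsilon$. Averaging Lemma \ref{lem:select} over $J_k$, we find $\alpha\in J_k$ with
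\[
\nu(Z_{k'}\cap V_\alpha)+\mathcal E_{k'}(\alpha)\le\varepsilon.
\]
The set $V=Z_k\setminus(Z_{k'}\setminus V_\alpha)$ has $\nu(V)\le2\varepsilon$. By \eqref{eq:lower} and \eqref{eq:claim}, it has $Q_{\alpha,t_N}(V)\ge w_*/2-2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. \qed

\subsection{Lower bound on the limiting spectral measure}

From now on, $\xi=\lceil aY\rceil$. To make the walker escape at every damping factor above $\alpha_c$, we need many clusters with an eigenvalue near any prescribed point. We begin with a local limit estimate.

\begin{lemma}\label{lem:recip}
Let $\Sigma=\sum_{j=1}^{13}a/D_j$, where the $D_j$ are independent and uniform on $\{a+1,\dots,2a\}$. There are absolute constants $c_0,h_0>0$ such that, for all large $a$,
\[
{\bf P}(|\Sigma-z|\le h)\ge c_0h\qquad\Bigl(7\le z\le10,\quad\frac1{8a^2}\le h\le h_0\Bigr).
\]
\end{lemma}

\begin{proof}
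We recall the derivative tests of Kusmin--Landau and van der Corput; see \cite[Theorem 2.1]{GK} and \cite[Theorems 5.9, 5.11]{Ti}. For a smooth real function $f$ on $[a,2a]$, the sum $\sum_{a<n\le2a}\e^{2\pi\ii f(n)}$ is
\begin{itemize}
\item $O(\lambda^{-1})$ if $f'$ is monotone and $\lambda\le|f'|\le1/2$;
\item $O(a\lambda^{1/2}+\lambda^{-1/2})$ if $|f''|\asymp\lambda$;
\item $O(a\lambda^{1/6}+a^{1/2}\lambda^{-1/6})$ if $|f'''|\asymp\lambda$.
\end{itemize}
Let $\varphi_a(y)={\bf E}\,\e^{2\pi\ii ya/D_1}$, and take $f(x)=ya/x$, so that $|f^{(k)}|\asymp|y|a^{-k}$. Apply the three tests for $|y|$ in $[1,a/2]$, $[a/2,a^{3/2}]$ and $[a^{3/2},8a^2]$, respectively. They bound $|\varphi_a(y)|$ by $C/|y|$, $Ca^{-1/4}$ and $Ca^{-1/6}$, with absolute constants. Hence
\begin{equation}\label{eq:fourier}
|\varphi_a(y)|^{13}\le C(1+|y|)^{-13/12}\qquad(|y|\le8a^2).
\end{equation}

The function $\psi(x)=(1-x^2)(\sin x/x)^4$ is at most the indicator of $[-1,1]$. Its integral is $\pi/6$, and $\hat\psi(y)=\int\psi(x)\e^{-2\pi\ii xy}dx$ vanishes for $|y|\ge1$. Thus
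\[
h^{-1}{\bf P}(|\Sigma-z|\le h)\ge\int\hat\psi(hy)\varphi_a(y)^{13}\e^{-2\pi\ii yz}dy.
\]
Let $a\to\infty$ and $h\to0$ with $h\ge1/(8a^2)$. By \eqref{eq:fourier} and dominated convergence, the integral tends to $(\pi/6)\varrho(z)$, uniformly in $z$. Here $\varrho$ is the density of the sum of the reciprocals of $13$ independent uniform variables on $(1,2)$. It is continuous and positive on $(13/2,13)$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $0<E_1<E_2<\rho$. For every sufficiently large $a$, there is $c>0$ such that
\[
\mu([E-\eta,E+\eta])\ge c\,\eta^{3/2}\qquad(E_1\le E\le E_2,\quad0<\eta\le1).
\]
\end{lemma}

\begin{proof}
Put $s=Ea$. We may assume $s\ge10$.

\emph{Step 1: a family of contractions.} For ${\bf d}=(d_1,\dots,d_{14})\in\{a+1,\dots,2a\}^{14}$, define
\[
\Phi_{\bf d}(z)=\frac1{d_1/a-z/s^2}+\sum_{j=2}^{14}\frac a{d_j}.
\]
On $[0,15]$, the first term lies in $[1/2,2]$. So $\Phi_{\bf d}$ maps $[0,15]$ into itself, and $1/(4s^2)\le\Phi'_{\bf d}\le4/s^2$.

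Fix $z_0\in[9,10]$ and $d_1$. The condition $z_0\in\Phi_{\bf d}([9,10])$ says that $\sum_{j\ge2}a/d_j$ lies in a certain subinterval of $[7,10]$, of length at least $1/(4s^2)$. By Lemma \ref{lem:recip}, at least $c_0a^{14}/(8s^2)$ vectors ${\bf d}$ satisfy it. Repeat the argument with the preimage of $z_0$. After $r$ steps, we obtain at least $(c_0a^{14}/(8s^2))^r$ sequences $({\bf d}^1,\dots,{\bf d}^r)$ for which
\begin{equation}\label{eq:word}
z=\Phi_{{\bf d}^1}\circ\dots\circ\Phi_{{\bf d}^r}(0)\quad\text{satisfies}\quad|z-z_0|\le10(4/s^2)^r.
\end{equation}

\emph{Step 2: the choice of $z_0$.} Let $l=\lceil\log_2a\rceil$. Since $2E_2^2<1$, there is an integer $d_o$ with $E_1^2d_o\ge9/a$ and $2E_2^2d_o+l\le d_o-15$. Truncate the binary expansion of $E^2d_o-9/a$ after $l$ places. The result is a sum $\sum_{j=1}^q1/n_j$ with $n_j\in\{2,4,\dots,2^l\}$ and $q\le d_o-15$. We take
\[
z_0=a\Bigl(E^2d_o-\sum_{j=1}^q\frac1{n_j}\Bigr)\in[9,10].
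\]

\emph{Step 3: the trees.} Each sequence from Step 1 defines a marked plane tree. Its root $o=v_0$ has out-degree $d_o$, and has $q$ children that are leaves with out-degrees $n_1,\dots,n_q$. For $1\le i\le r$, the vertex $v_{i-1}$ receives $14$ children with out-degrees ${\bf d}^i$, and $v_i$ is the first of them. There are no other vertices.

All marks $\xi_v=d_v-\deg v$ are positive. Those of the last $14r$ vertices lie in $[a/2,2a]$, where each value has probability at least $c_Y/a$, with $c_Y>0$ depending only on $Y$. Hence $\mathcal T$ equals this plane tree with probability at least $c(c_1a^{-14})^r$. Here $c_1$ depends only on $b$ and $Y$, and $c$ is independent of $r$ and $E$.

\emph{Step 4: their eigenvalues.} For $v\ne o$, define recursively
\[
X_v=\Bigl(Ed_v-\sum_{v'\text{ child of }v}X_{v'}\Bigr)^{-1}.
\]
By induction from the leaves, all $X_v$ are positive, and the sum of $sX_v$ over the $i$-th group of $14$ children is $\Phi_{{\bf d}^i}\circ\dots\circ\Phi_{{\bf d}^r}(0)$. Put $x_o=1$, $x_v=X_vx_{v^-}$ and $y_v=\sqrt{d_v}\,x_v$. Then $y$ is positive, and $(E-R_{\mathcal T})y$ vanishes except at the root, where it equals $(z_0-z)/(s\sqrt{d_o})$.

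Let $\phi$ be the positive unit Perron vector of $R_{\mathcal T}$, with eigenvalue $\lambda$. Pair the last identity with $\phi$, and use $\langle\phi,y\rangle\ge\phi_o\sqrt{d_o}$ and \eqref{eq:word}. This gives $|E-\lambda|\le\eta_r:=(4/s^2)^r$. Since $\langle\phi,\one\rangle\ge1$, we conclude that
\[
\mu([E-\eta_r,E+\eta_r])\ge\frac c{1+q+14r}\Bigl(\frac{c_0c_1}{8s^2}\Bigr)^r.
\]
For large $a$, we have $c_0c_1/(8s^2)\ge2(4/s^2)^{3/2}$, so the right-hand side is at least $c\eta_r^{3/2}$. Finally, $\eta_r/\eta_{r+1}\le a^2$, so the bound extends to all $\eta\in(0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chaos}}

We work with good webs, choosing first $a$ and then $N$ large. By dominated convergence, $\int x^2d\mu\le{\bf E}\|R_{\mathcal T}\|^2\to0$ as $a\to\infty$. Hence $\|Ru\|^2=\int x^2d\mu_N$ can be made as small as we wish. Since $\|R\|\le\rho$ and $\alpha_c=1/(1+\rho)$, part (i) follows from Proposition \ref{prop:indegree}.

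Now let $I\subset(\alpha_c,1)$, so that $g$ ranges over a compact subinterval of $(0,\rho)$. Choose a slightly larger interval $[E_1,E_2]\subset(0,\rho)$. We may assume that $\varepsilon$ is so small that $[g-2\varepsilon,g+2\varepsilon]\subset[E_1,E_2]$ for all $\alpha\in I$. It suffices to prove (ii) and (iii) with errors $O(\varepsilon)$, where the implied constants depend only on $I$.

Let $v$ be the spectral projection of $u$, with respect to $K$, onto $[g-\varepsilon,g+\varepsilon]$. Since $\|(K-g)u\|\le\|Ru\|+CN^{-\delta/2}$, we may assume $\|u-v\|\le\varepsilon$. On the spectral support of $v$, we have $\cos\theta=1-\alpha+O(\varepsilon)$, and $|\sin2\theta|$ is bounded below.

\emph{Regularity of the spectral measure.} Let $c_2=\min\{\gamma,\delta\}/3$, $N^{-c_2}\le\eta\le\varepsilon$ and $x\in[E_1,E_2]$. By Lemmas \ref{lem:good}(c) and \ref{lem:dense},
\[
\im F(x+\ii\eta)\ge\frac{\mu_N([x-\eta,x+\eta])}{2\eta}\ge c\eta^{1/2}.
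\]
By \eqref{eq:krein}, $\im F_g\le1/(g^2\im F)$. Lemma \ref{lem:rankone} and the resolvent identity then give
\[
\sigma_{K,u}([x-\eta,x+\eta])\le2\eta\bigl(\im F_g(x+\ii\eta)+CN^{-\delta/2}\eta^{-2}\bigr)\le C\eta^{1/2}.
\]
Therefore $v$ satisfies $\omega(\eta)\le C\eta^{1/2}$ for all $\eta\ge N^{-c_2}$.

\emph{Location of the walker.} Set $\tau=\min\{t,N^{c_2}\}$ and $k=1+\lfloor\frac1{200}\log\tau\rfloor$. With $\eta=\tau^{-1/10}$, the bound of Lemma \ref{lem:escape} is at most $C\tau^{-1/40}$. Let $z_m$ be any of $x_m(v)$, $y_{2m}(v)$ and $y_{2m-1}(v)$. Each is a sum of two vectors $\e^{\pm2\ii m\Theta}h(T)v$ with bounded $h$. Hence
\begin{equation}\label{eq:located}
\M_t\bigl[\|(1-P_V)z_m\|^2\bigr]\le C\tau^{-c}
\end{equation}
holds for $V=Z_k$ and every $\alpha\in I$. By Lemma \ref{lem:select}(b) and Markov's inequality, it also holds for $V=Z_k\cap V_\alpha$, outside an exceptional set of $\alpha$ of measure at most $C\tau^{-c}$.

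\emph{Proof of (ii).} By enlarging $C$, we may assume that $\tau$ is large. Let $V=Z_k\cap V_\alpha$. For non-exceptional $\alpha$, \eqref{eq:mean}, \eqref{eq:lower} and \eqref{eq:located} give $Q_{\alpha,t}(V)\ge\frac12-O(\varepsilon)$. By Lemma \ref{lem:select}(a), every $\nu$ satisfies $\int_I\nu(Z_k\cap V_\alpha)\,d\alpha\le C\tau^{-c}$. So $\nu(V)\le\varepsilon$ outside a further set of measure at most $C\tau^{-c}$. This proves \eqref{eq:chaos}.

\emph{Proof of (iii).} For $t\ge N$ we have $\tau=N^{c_2}$, so $k$ does not depend on $t$. Let $V$ satisfy \eqref{eq:located}, and let $V^+$ consist of $V$ and all pages to which it links. By \eqref{eq:state}, the state $U^{2m}Au$ differs from
\[
S_wAP_Vy_{2m}(v)-AP_Vy_{2m-1}(v)
\]
by a vector of mean norm $O(\varepsilon)$. By \eqref{eq:weight}, the displayed vector gives every $i\notin V^+$ the same weight, namely $(1-\alpha)\|P_Vy_{2m-1}(v)\|^2/N$. Moreover, \eqref{eq:mean} and \eqref{eq:located} give
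\[
\M_t\bigl[\|P_Vy_{2m-1}(v)\|^2\bigr]=\frac1{2\alpha(2-\alpha)}+O(\varepsilon).
\]
Consequently,
\begin{equation}\label{eq:flat}
\sum_{i\notin V^+}\Bigl|Q_{\alpha,t}(i)-\frac{\beta(\alpha)}N\Bigr|=O(\varepsilon).
\end{equation}

First take $V=Z_k$ and $Z=Z_k^+$. We have $\#Z_k\le LN^{1-c}$ and
\[
\#Z\le(1+\log N)\,\#Z_k+\sum_{i:\,\xi_i>\log N}\xi_i.
\]
Since ${\bf E}\xi<\infty$, this is $o(N)$ with high probability. The first assertion of (iii) follows.

Next take $V=Z_k\cap V_\alpha$ with $\alpha$ non-exceptional. By \eqref{eq:flat}, $Q_{\alpha,t}(V^+)\ge1-\beta(\alpha)-O(\varepsilon)$. By Lemma \ref{lem:select}(a), a given page belongs to $V^+$ for a set of $\alpha$ of measure at most $C(1+\Delta)N^{-c_3}$, with some $c_3>0$. If $\Delta\le N^{c_3/2}$, then $\nu(V^+)\le\varepsilon$ outside a set of measure at most $CN^{-c_3/2}$. This proves the second assertion. \qed

\section{Conclusion}

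On large random webs with sparse two-way links, the quantum PageRank has no modulus of continuity in the damping factor that is uniform in the size of the web. For broad out-degree distributions, it is close to a weighted in-degree ranking below $2-\sqrt2$, and is condensed and chaotic above this value. The customary choice $0.85$ lies in the latter range.

The results are asymptotic, and we have not estimated the size at which the effect becomes visible. They are therefore compatible with the small-network simulations of \cite{PMCM,OM}. Our proofs do not cover dangling pages, or the case $b\ge1$, in which the cluster sizes no longer have exponential tails. It also remains open whether Theorem \ref{thm:chaos} extends from nearly all pairs of damping factors to every fixed pair of distinct ones.

\end{document}
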